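# Decentralized mode inference and fault diagnosis of stochastic discrete-event systems by any number of unsynchronized sampled observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic finite-state automaton whose closed classes (*modes*) are aperiodic. Each of $L$ local observers sends one report per step, possibly blank, without a time stamp. Reports are lost and corrupted independently, and a coordinator receives the $L$ resulting logs. We determine exactly when the coordinator can infer a given property of the mode, such as the occurrence of a fault, with vanishing error for every loss probability in $(0,1)$ and every corruption probability below $1$.

Start from single observers and repeatedly merge two or three groups whose reports are dependent, taking pairs first. The product of the report laws of the final groups is the *core* of the mode. Inference is possible on all these channels if and only if the modes to be told apart have cores that differ by more than constant time shifts. This condition can be verified in polynomial time, with $L$ part of the input.

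## 1 Background

### 1.1 State inference

When a system is watched from several places, one wants to know what the observers can learn about its state. For finite-state automata (FSAs), Zhang [1] introduced co-detectability: along every run, some observer eventually knows the state. That paper verifies co-detectability, co-diagnosability and co-predictability by one concurrent-composition method. In all three properties each observer works alone, and [1] ends by proposing distributed versions under weak assumptions on the network.

We study this question for a very weak network. The observers send everything to a coordinator, but the network loses and corrupts reports and provides no clock. The coordinator therefore does not know which entries of different logs belong to the same step.

The exact current state is then generally out of reach. We ask instead for its lasting part, the closed class in which the run settles.

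### 1.2 Fault diagnosis

Adding a bit that records the occurrence of a fault makes diagnosis a special case of this problem. Requiring the error probability to tend to zero follows the asymptotic diagnosability of Thorsley and Teneketzis [7]. For one observer, that property can be verified in polynomial time [8], using the distinguishability test of [9].

### 1.3 Literature review and an idea of merging observers three at a time

In the logical setting, co-diagnosability [2] is $\mathsf{PSPACE}$-complete [1, 3]. Pooling the local observations leads to undecidability, already for two observers [4, 5], and so does fusion by the XOR rule [6].

In statistics, two sequences with a hidden alignment form a pair hidden Markov model. Arribas-Gil, Gassiat and Matias [10] separate such models when their drifts or suitable marginals differ, and leave open the case where only the dependence differs. Jeong and Pernice [11] separate a uniform random word, paired with a random subsequence of it, from an independent pair. We know of no earlier characterization for Markov systems and arbitrarily many logs.

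The guiding idea is that the misalignment of $q$ logs is a random walk in dimension $q-1$, which is recurrent exactly when $q\le3$. An arbitrarily weak dependence among two or three logs can therefore be used to align them. Aligned logs then act as a single log, and the process repeats. We prove that, on sufficiently poor channels, nothing else can be inferred with vanishing error.

The role of dimension is familiar from the detection of random paths [14, 15] and from directed polymers. We borrow the two-replica second-moment method [12], and Lacoin's quadratic statistic and coarse-graining [13]. Those results cannot be applied directly, because all candidate alignments here read the same symbols, and the reports have memory. We also use generating functions as in trace reconstruction [16], and an identity-testing idea from [22].

### 1.4 Contributions

Both results concern sampled observers, aperiodic modes, and independent loss and corruption.

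1. For any number of observers, we give a necessary and sufficient condition for inference on every channel (Theorems 1 and 2).
2. We verify this condition in time polynomial in the size of the automaton and the number of observers (Theorem 3).

| Property | Model | Complexity |
|---|---|---|
| co-detectability | logical, observers alone | in $\mathsf{PSPACE}$, $\mathsf{coNP}$-hard [1] |
| co-diagnosability | logical, observers alone | $\mathsf{PSPACE}$-complete [1, 3] |
| joint diagnosability | logical, pooled logs | undecidable [4] |
| inference on every channel | stochastic, pooled logs, Assumption 1 | $\mathsf{PTIME}$ (Theorem 3) |

Section 2 contains preliminaries, Section 3 the results and proofs, and Section 4 a conclusion.

## 2 Preliminaries

We write $[1,L]=\{1,\dots,L\}$. The *spread* of a vector is its largest coordinate minus its smallest. Distances between vectors are in the maximum norm. Positive constants $c,C$ may change from line to line, and immaterial integer roundings are omitted.

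### 2.1 Stochastic finite-state automata and channels

A *stochastic FSA* has finite sets of states and events, a rational initial distribution, and positive rational transition probabilities summing to $1$ at each state. A *mode* is a reachable closed communicating class. Almost every run enters exactly one mode.

**Assumption 1.**

(i) Every mode is aperiodic.

(ii) The observers are *sampled*: observer $i\in[1,L]$ is a map from events to a finite alphabet $\Sigma$, and makes one report per step.

Item (i) holds, for example, if every mode contains a self-loop. An observer of [1] becomes sampled by reporting a blank symbol on the events that it does not see.

A *channel* is a pair $(\varepsilon,\rho)\in(0,1)\times(0,1]$. Each report is lost without trace with probability $\varepsilon$, and delivered with probability $r=1-\varepsilon$. A delivered report is kept with probability $\rho$, and otherwise replaced by a uniform symbol of $\Sigma$. All these choices are independent. The delivered symbols of observer $i$ form its *log* $Y^i\in\Sigma^\omega$.

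### 2.2 Sources and cores

A *source* is the law $\mu$ of a process $V_t=(V^1_t,\dots,V^L_t)$, $t\in\mathbb Z$, that is a function of a stationary, irreducible, aperiodic finite Markov chain. The stationary reports of a mode form a source, with the transitions as hidden states.

We write $\mu_G$ for the marginal on a set $G$ of observers. For $d\in\mathbb Z^L$, the *shift* $\mu^d$ is the law of $(V^i_{t+d_i})_{i,t}$. Marginals, products and shifts of sources are sources. The law of the logs produced from times $t\ge1$ is $\Lambda_\mu$.

Disjoint sets of observers are *independent* if their whole report processes are jointly independent. The *merging procedure* starts with the partition into singletons. As long as some two or three blocks are dependent while every proper subfamily of them is independent, it replaces them by their union.

Call a partition *3-independent* if any two or three of its blocks are independent.

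**Lemma 1.** The procedure ends at a 3-independent partition $\Pi(\mu)$ that refines every 3-independent partition. In particular, the result does not depend on the choices made. No block formed on the way splits into two independent nonempty parts.

*Proof.* The stopping rule gives 3-independence. Suppose that the current partition refines a 3-independent partition $\Pi'$. If the blocks being merged did not lie in one block of $\Pi'$, then $\Pi'$ would divide them into independent proper subfamilies. Each subfamily consists of independent blocks, so all the blocks would be independent, a contradiction. Thus refinement is preserved.

For the last assertion, apply this argument to $\mu_G$ and an independent bipartition of the block $G$. ∎

**Definition 1.** The *core* of $\mu$ is $\mu^*=\bigotimes_{G\in\Pi(\mu)}\mu_G$.

Clearly $\Pi(\mu^d)=\Pi(\mu)=\Pi(\mu^*)$ and $(\mu^d)^*=(\mu^*)^d$.

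### 2.3 Almost local sequences

We write $\mathrm{neg}(k)$ for a quantity bounded by $C\exp(-k^c)$. Polynomial factors and positive powers of the argument preserve this property.

Generate the hidden chain by i.i.d. random maps that move the states independently. The last $k$ maps determine the current state outside an event of probability $Ce^{-ck}$, as in coupling from the past [17]. Let the *mark* $\xi^i_t$ be $1$ if report $(i,t)$ is delivered, and $0$ otherwise. Let $\zeta_t$ consist of the map and the marks at time $t$, so that the $\zeta_t$ are i.i.d.

We extend the logs to negative times. The position in log $i$ of the last symbol delivered by time $t$ is $N_i(t)$, with $N_i(0)=0$.

A bounded sequence $\phi(t)=g(\zeta_{t+\cdot})$ is *almost local* if, for every $k$, it agrees outside probability $\mathrm{neg}(k)$ with a function of $\zeta_{t-k},\dots,\zeta_{t+k}$. This function is its *$k$-truncation*. We use two standard facts.

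- **(F1)** An average of $n$ consecutive terms deviates from its mean by a fixed positive amount with probability $\mathrm{neg}(n)$. The same holds for the frequency of a fixed word under $\mu^d$, uniformly in $d$.
- **(F2)** Finitely many centered almost local sequences satisfy a joint functional central limit theorem. Their maximal partial sums up to time $n$ have $L^p$ norm $O(\sqrt n)$ for every finite $p$.

For (F1), take $n^{0.1}$-truncations, split the terms into $O(n^{0.2})$ families of independent variables, and apply Hoeffding's inequality. For (F2), expand in differences of $2^j$-truncations and sum the corresponding estimates for finitely dependent sequences.

## 3 Main results

### 3.1 Formulation

Let $\lambda$ assign a label to each mode. For diagnosis, take the product of the automaton with the fault bit and let $\lambda$ be that bit. This preserves Assumption 1.

**Definition 2.** The label is *inferable* on a channel if there are maps $\hat\lambda_n$ of the first $n$ symbols of each log such that
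$$\Pr\bigl(\hat\lambda_n\ne\lambda(\text{mode entered})\bigr)\to0 .$$
The maps may depend on the channel.

**Problem 1.**

INSTANCE: A stochastic FSA and $L$ observers satisfying Assumption 1, and a labeling $\lambda$.

QUESTION: Is $\lambda$ inferable on every channel?

We first describe the negation of inferability.

**Proposition 1.** Fix a channel.

(i) For every source $\mu$ and every $d$, the laws $\Lambda_\mu$ and $\Lambda_{\mu^d}$ have the same null sets.

(ii) Under Assumption 1, $\lambda$ is not inferable if and only if two differently labeled modes have sources $\mu,\nu$ such that $\Lambda_\mu$ and $\Lambda_\nu$ are not mutually singular.

*Proof.* (i) By stationarity assume $d\ge0$. Given that the first $d_i$ reports of each observer $i$ are lost, the logs have law $\Lambda_{\mu^d}$. Hence $\Lambda_{\mu^d}\ll\Lambda_\mu$. The converse follows by symmetry.

(ii) All reports may be lost on the way to a mode and for a fixed further time. By aperiodicity, the law of the logs on the event of entering that mode therefore dominates a positive multiple of $\Lambda_\mu$. So non-singularity bounds the error away from zero.

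Conversely, let $\Lambda_\mu(A)=1$ and $\Lambda_\nu(A)=0$. Removing fixed numbers of initial symbols turns $\Lambda_\mu$ into a mixture of laws $\Lambda_{\mu^d}$, so both equalities persist by (i). The actual logs are finite words followed by logs whose law is absolutely continuous with respect to that of the source of the mode.

Remove $n$ symbols from each actual log. Almost surely, for all large $n$, the result lies in $A$ in the first mode and outside $A$ in the second. If all relevant pairs are singular, the label is thus a measurable function of the logs. Martingale convergence gives the maps $\hat\lambda_n$. ∎

### 3.2 Equivalent condition

**Theorem 1.** Under Assumption 1, for any number of observers, the following are equivalent.

(a) The label is inferable on every channel.

(b) For some $\varepsilon\in(0,1)$, it is inferable on channels $(\varepsilon,\rho)$ with arbitrarily small $\rho$.

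(c) No two differently labeled modes have cores that are shifts of each other.

This follows from a statement about sources, proved in Sections 3.3 and 3.4.

**Theorem 2.** Let $\mu,\nu$ be sources.

(i) For fixed $\varepsilon\in(0,1)$, the total variation distance between $\Lambda_\mu$ and $\Lambda_{\mu^*}$ is $O(\rho)$ as $\rho\to0$.

(ii) If $\nu^*$ is not a shift of $\mu^*$, then $\Lambda_\mu$ and $\Lambda_\nu$ are mutually singular on every channel.

*Proof of Theorem 1.* Theorem 2(ii) and Proposition 1 give (c)⇒(a), and (a)⇒(b) is trivial. If (c) fails, then $\nu^*=(\mu^d)^*$ for two differently labeled modes. By Theorem 2(i), $\Lambda_\nu$ and $\Lambda_{\mu^d}$ are not singular for any sufficiently small $\rho$. By Proposition 1, (b) fails. ∎

**Example 1.** In the normal mode the observers report independent fair bits. In the faulty mode, the bits at each step are uniform subject to even parity.

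For $L=3$, no one or two observers have any information about the fault. However, the three are merged in the faulty mode, so the fault is diagnosable on every channel.

For $L=4$ nothing is merged and the cores coincide, so the fault is not diagnosable when $\rho$ is small. It is diagnosable when $\rho=1$ and $\varepsilon$ is small. Indeed, in the faulty mode the first $n$ symbols of the logs contain, with probability tending to $1$, subsequences of length $(1-5\varepsilon)n$ with columnwise even parity. In the normal mode this has probability at most $\binom n{5\varepsilon n}^42^{-(1-5\varepsilon)n}\to0$.

**Example 2.** In the case $L=4$, let observers 1 and 2 also report a common fresh coin toss, in both modes. The coin says nothing about the fault, but it merges $\{1\}$ and $\{2\}$. In the faulty mode, $\{1,2\},\{3\},\{4\}$ then merge. The fault becomes diagnosable on every channel.

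### 3.3 Dependence outside the core is lost

*Proof of Theorem 2(i).* Identify $\Sigma$ with a cyclic group. A *cell* is a pair $(i,t)$ with $t\ge1$. A *monomial* $\alpha$ assigns nontrivial characters to finitely many cells, $|\alpha|$ in number. Let $\chi_\alpha$ be the product of these characters evaluated on the reports, and let $\mathrm{sp}(\alpha)$ be the spread of its times.

We use formal sums in which $z^\alpha z^\beta=z^{\alpha\cup\beta}$ if $\alpha,\beta$ share no cell, and $z^\alpha z^\beta=0$ otherwise. Put
$$F^\mu=\sum_\alpha(2\rho)^{|\alpha|}\,\mathbb E_\mu[\chi_\alpha]\,z^\alpha,\qquad
\frac{F^\mu}{F^{\mu^*}}=\sum_\alpha e(\alpha)z^\alpha=\exp\sum_\alpha h(\alpha)z^\alpha .$$
The coefficients are invariant under time translation. Since $\mu$ and $\mu^*$ agree on any three blocks of $\Pi(\mu)$, we have $h(\alpha)=0$ unless $\alpha$ meets at least four blocks.

**Step 1: the coefficients are small.** We claim that, for small $\rho$ and all $t$,
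$$\sum_{\alpha\text{ ending at time }t}|h(\alpha)|e^{c\,\mathrm{sp}(\alpha)}\le C\rho.\tag1$$

Let $P$ be the hidden transition matrix, $\pi$ its stationary law, and $R=P-\mathbf1\pi$. Choose an operator norm with $\|R\|=\vartheta<1$, and $c$ with $e^c\vartheta<1$. The restriction of $F^\mu$ to times at most $t$ is
$$F_t=\pi(I+U_1)P(I+U_2)\cdots P(I+U_t)\mathbf1 .$$
Here $U_s$ is diagonal, involves only time $s$, and has coefficients of total norm $O(\rho)$. Expanding $P=\mathbf1\pi+R$ and cutting at the last factor $\mathbf1\pi$ gives
$$F_t=\sum_{s\le t}F_{s-1}w_{s,t},\qquad w_{s,t}=\pi(I+U_s)R\cdots R(I+U_t)\mathbf1,$$
with $F_0=1$. Since $R\mathbf1=0$, the absolute values of the coefficients of $w_{s,t}-1_{s=t}$ sum to at most $C\rho(\vartheta+C\rho)^{t-s}$.

The ratios $y_t=F_t/F_{t-1}$ satisfy
$$y_t=\sum_{s\le t}w_{s,t}\,(y_s\cdots y_{t-1})^{-1}.$$
Let $\|\cdot\|_t$ be the $\ell^1$ norm in which a monomial starting at time $u\le t$ has weight $e^{c(t-u)}$, and the empty monomial has weight $1$. It is submultiplicative. The term with index $s$ has norm at most $e^{c(t-s)}\|w_{s,t}\|_{\ell^1}\prod_{u=s}^{t-1}\|y_u^{-1}\|_u$.

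Induction and a geometric series give $\|y_t-1\|_t\le C\rho$, hence $\|\log y_t\|_t\le C\rho$. But $\log y_t$ is the part of $\log F^\mu$ ending at time $t$. The same holds for $\mu^*$, which proves (1).

Expand the exponential as $\prod_\alpha(1+h(\alpha)z^\alpha)$, and group the monomials of each term into connected clusters of intersecting time intervals. Then $e(\alpha)$ is a sum of products $g(\alpha_1)\cdots g(\alpha_k)$, over decompositions of $\alpha$ into monomials occupying successive disjoint time intervals. The cluster weight $g$ is translation invariant, and vanishes unless its argument meets at least four blocks.

The members of a cluster of spread $l$ have spreads summing to at least $l$. By (1), summing over *shapes*, that is, monomials up to translation,
$$\sum_{\text{shapes}}|g(\alpha)|\le\sum_{l\ge0}e^{-cl}\bigl(e^{C\rho(l+1)}-1\bigr)=O(\rho).\tag2$$

**Step 2: separating the core.** Corruption multiplies $\mathbb E\chi_\alpha$ by $\rho^{|\alpha|}$. Let $V'$ have the law of $\mu^*$ corrupted with parameter $2\rho$, generated by one independent hidden chain per block. Let $V''$ be independent of $V'$, with the signed finite-dimensional distributions whose Fourier coefficients are $e(\alpha)$.

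Let each cell copy $V'$ or $V''$ according to a fair coin. The identity $F^\mu=F^{\mu^*}\sum e(\alpha)z^\alpha$ says that the result is $\mu$ corrupted with parameter $\rho$. If $V''$ is replaced by i.i.d. uniform symbols, the result is $\mu^*$ corrupted with parameter $\rho$.

Markov kernels contract the $L^1$ norm of signed measures. We may therefore reveal extra information and then compare the delivered part of $V''$ with uniform symbols.

Let $\tau_j(1)<\tau_j(2)<\cdots$ be the times at which some observer of block $j$ delivers. We call $\tau_j$ the *clock* of the block. Reveal the initial hidden states of $V'$. For each position $a$, also reveal the delivering observers, the coins, and the symbols and hidden state of $V'$ at time $\tau_j(a)$.

Given this information, all gaps of all clocks are independent. A gap between hidden states $x,y$ has length $l$ with probability proportional to $\varepsilon_j^{\,l}P^l(x,y)$, where $\varepsilon_j$ is the probability that the whole block delivers nothing in a step. These finitely many laws are nondegenerate, and are comparable to geometric laws for large $l$.

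Consequently, given also the clock up to time $t$,
$$\Pr(\tau_j(a)=t+u)\le Cu^{-1/2}\qquad\text{for all }a\text{ and all }u\ge1.\tag3$$
If fewer than $cu$ gaps remain before position $a$, this follows from a Chernoff bound. Otherwise it follows from the Kolmogorov–Rogozin inequality [19]: a sum of $k$ independent integer variables, all of whose atoms are at most $1-c$, has atoms $O(k^{-1/2})$.

**Step 3: two copies of the clocks.** Fix the revealed information. Let $\beta$ be a nonempty monomial in the delivered cells, indexed by position instead of time. Let $\hat e(\beta)$ be its Fourier coefficient after averaging over the clocks. Then
$$|\hat e(\beta)|\le\sum_{k\ge1}\ \sum_{\text{shapes }\alpha_1,\dots,\alpha_k}\ \prod_{l}|g(\alpha_l)|\;p_{\alpha_1,\dots,\alpha_k}(\beta),$$
where $p_{\alpha_1,\dots,\alpha_k}(\beta)$ is the probability that the clocks carry $\beta$ to successive disjoint translates of these shapes.

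Fix the shapes. The sum $\sum_\beta p(\beta)^2$ is the expected number of $\beta$ for which this happens in two independent copies of the clocks. Clocks preserve order, so corresponding cells of the shapes then have equal positions in the two copies. We bound the probability of these coincidences and sum over the starting times of all translates.

Condition on the two copies up to the respective ends $t^\circ,s^\circ$ of the $(k-1)$st translate. Choose four blocks met by $\alpha_k$, and one cell in each. Let $q_j(t,s)$ be the conditional probability of coincidence for the $j$th cell when the last translates start at $t$ and $s$.

A position is delivered only once, so $\sum_sq_1(t,s)\le1$. By (3), $q_j(t,s)\le C(t-t^\circ)^{-1/2}$. The four clocks are independent, and
$$\sum_{t>t^\circ,\,s>s^\circ}\ \prod_{j=1}^4q_j(t,s)\le C\sum_{u\ge1}u^{-3/2}<\infty .$$
Iterating gives $\sum_\beta p(\beta)^2\le C^k$.

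By Minkowski's inequality and (2),
$$\Bigl(\sum_{\beta\ne\emptyset}|\hat e(\beta)|^2\Bigr)^{1/2}\le\sum_{k\ge1}(C\rho)^k=O(\rho).$$
By Parseval's identity, this bounds the $L^1$ distance from uniform of any finite set of delivered symbols of $V''$. The bound is uniform in that set and in the revealed information, which proves the assertion. ∎

### 3.4 The core is visible on every channel

Corruption applies an invertible stochastic matrix to each cell. It maps sources to sources, and it preserves and reflects both independence and equality up to shifts. To prove Theorem 2(ii), we may therefore take $\rho=1$.

#### 3.4.1 Integrated cumulants

Let $f_i$ be a function of finitely many reports of observer $i$, and $f_i(s)$ its translate by $s$. For a nonempty set $B$ of observers, put
$$\kappa_B(f)=\sum_{s\in\mathbb Z^B,\ s_{\min B}=0}\operatorname{cum}\bigl(f_i(s_i):i\in B\bigr).$$
For a singleton this is the mean.

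Suppose that $|f_i|\le1$ and that each $f_i$ involves $n$ consecutive reports. The times $s_i$ have a gap of at least $\mathrm{spread}(s)/L$, and cumulants vanish across independent families. By exponential mixing,
$$|\operatorname{cum}(f_i(s_i):i\in B)|\le C\min\bigl(1,e^{-c(\mathrm{spread}(s)/L-n)}\bigr).\tag4$$
In particular, $\kappa_B(f)=O(n^L)$.

For weights $w_i$, the moment–cumulant formula reads
$$\mathbb E\prod_{i\in I}\sum_sw_i(s)f_i(s)=\sum_{\mathcal P}\prod_{B\in\mathcal P}c_B,\qquad
c_B=\sum_{s\in\mathbb Z^B}\operatorname{cum}(f_i(s_i):i\in B)\prod_{i\in B}w_i(s_i),\tag5$$
where $\mathcal P$ ranges over the partitions of $I$.

For a function $f_i$ of finitely many log symbols, define
$$\tilde f_i(s)=r\,\mathbb E\bigl[f_i(V^i_s,V^i_{s+g_1},V^i_{s+g_1+g_2},\dots)\mid V\bigr],$$
where the $g_l$ are independent geometric gaps between deliveries. By averaging (4), the cumulants of the $\tilde f_i$ also decay exponentially.

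**Lemma 2.** If $\nu_G$ is not a shift of $\mu_G$, then $\kappa^\mu_B(\tilde f)\ne\kappa_B^\nu(\tilde f)$ for some $B\subseteq G$ and some functions $f_i$ of finitely many log symbols.

*Proof.* Suppose that all these cumulants agree. Fix $B$ and a finite sequence of letters for each $i\in B$. Let $\Delta(g)$ be the value of $\kappa_B^\mu-\kappa_B^\nu$ on the indicators that these letters occur with time gaps $g$. The gaps of all observers are collected in one vector.

Apply the hypothesis to the same letters with gaps $j$ in the logs. For all positive integer vectors $j$,
$$\sum_g\Delta(g)\prod_l\binom{g_l-1}{j_l-1}\varepsilon^{g_l-j_l}=0 .$$
The series $\sum_g\Delta(g)\prod_lx_l^{g_l-1}$ converges in the open unit polydisc, and all its derivatives vanish at $(\varepsilon,\dots,\varepsilon)$. Hence $\Delta=0$, and $\kappa^\mu_B=\kappa^\nu_B$ on all functions of finitely many reports.

For a set $A$ of $G$-tuples of words of length $n$, let
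$$T_\mu(A)=\sum_{d:\ |d_i|\le in^2}\mu_G^d(A).$$
For a single tuple, (4) and (5) give $c_B=(2n^2\min B+1)\kappa_B+O(e^{-cn^2})$. There are only $e^{O(n)}$ tuples, so $T_\mu(A)-T_\nu(A)\to0$ uniformly in $A$.

Take for $A$ the tuples whose frequencies of length-$k$ words are within $\eta$ of those of $\mu_G$. Then $T_\mu(A)\ge1-o(1)$, so $\nu_G^d(A)\ge n^{-2L-1}$ for some $d$ when $n$ is large. By (F1), the length-$k$ probabilities of $\nu_G^d$ are within $2\eta$ of those of $\mu_G$. Thus $\mu_G$ is a weak limit of shifts of $\nu_G$.

Pass to a subsequence on which each $d_i-d_j$ is constant or diverges. By mixing, $\mu_G$ is a product of shifted marginals of $\nu_G$ over some partition $\mathcal P$.

Symmetrically, $\nu_G$ is a product of shifted marginals of $\mu_G$. Each of those marginals factorizes along $\mathcal P$, so $\nu_G$ does too. Hence $\mu_G$ is a shift of $\nu_G$. ∎

The cumulants can be measured from roughly aligned logs. Fix functions $f_i$ of log symbols. For large $K$, let $J_i=[(20L-i)K,(20L+i)K]$, and let $W_i$ be the set of integers in $rJ_i$. For a vector $b$ of positions, put
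$$\Phi_I(b)=\prod_{i\in I}\ \sum_{a\in b_i+W_i}f_i(Y^i_a,Y^i_{a+1},\dots),\qquad
m_I=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_B(\tilde f)\frac{|W_{\min B}|}r .$$

**Lemma 3.** Let $t$ be a stopping time. Suppose that $b$ is determined by $\zeta_{\le t}$ and that $b_i=N_i(t)-ru_i+O(K^{2/3})$, where $0\le u_i\le18LK$. Then
$$\mathbb E[\Phi_I(b)\mid\zeta_{\le t}]=\sum_{\mathcal P}\prod_{B\in\mathcal P}c_B+\mathrm{neg}(K),$$
where:

- $c_B=0$ if $B$ splits into two independent nonempty parts;
- $c_B=\kappa_B(\tilde f)\,\bigl|\bigcap_{i\in B}(J_i-u_i)\bigr|+O(K^{2/3})$ in general;
- $c_B=\kappa_B(\tilde f)|W_{\min B}|/r+\mathrm{neg}(K)$ if the $u_i$, $i\in B$, are equal.

*Proof.* Up to an error $\mathrm{neg}(K)$, the windows lie after time $t+K/2$, and the reports there have their stationary law. Averaging over the future marks turns the $i$th factor into $\sum_sw_i(s)\tilde f_i(s)$, where
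$$w_i(s)=\Pr\bigl(N_i(s-1)+1\in b_i+W_i\mid\zeta_{\le t}\bigr),\qquad\sum_sw_i(s)=|W_i|/r.$$

By Hoeffding's inequality, $w_i$ is the indicator of $t+J_i-u_i$ up to total error $\mathrm{neg}(K)$, except within $O(K^{2/3})$ of the endpoints. Now use (5) and the decay of cumulants. In the last case the intervals are nested with margins $K$, so the other weights may be replaced by $1$ wherever $w_{\min B}$ matters. ∎

#### 3.4.2 Synchronizable groups

For a time vector $t\in\mathbb Z^G$, let $Y[t;k]$ be the tuple consisting of the first $k$ symbols delivered by each observer $i$ after time $t_i$.

**Definition 3.** A set $G$ of observers is *synchronizable* if there are sets $A_k\subseteq(\Sigma^k)^G$ such that:

- **(S1)** $\Pr(Y[0;k]\notin A_k)=\mathrm{neg}(k)$;
- **(S2)** $\Pr(Y[t;k]\in A_k)=\mathrm{neg}(k)$, uniformly over $t$ of spread at least $k^2$.

Singletons are trivially synchronizable. A position vector *passes at level $k$* if the $k$ symbols following it in each log form a tuple in $A_k$. We choose one *leader* in every group.

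**Lemma 4.** Let $G$ be synchronizable. For each delivery time $t$ of its leader there is a position vector $b(t)$, determined by the logs of $G$ and the leader's position, with the following properties.

(a) The sequence $b(t)-N(t)$ is stationary. Outside probability $\mathrm{neg}(k)$, it has size at most $k$ and is determined by the maps and the marks of $G$ within time $k$ of $t$.

(b) For each $n$, one procedure recovers from $Y[s;n]$ the vectors $b$, relative to these words, at all leader positions between $n/4$ and $3n/4$. It fails with probability $\mathrm{neg}(n)$, uniformly over $s$ of spread at most $\sqrt n$.

*Proof.* Consider only vectors whose leader coordinate is the leader's position at time $t$. Let $\mathcal C_l$ be the set of vectors within distance $l^3$ of a vector passing at level $l$. Take the least $k_0$ for which $\bigcap_{l\ge k_0}\mathcal C_l$ is nonempty, and let $b(t)$ be the lexicographically first element of this intersection.

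By (S1), (S2) and a union bound, the following holds for all $l\ge k$ outside probability $\mathrm{neg}(k)$: the vector $N(t)$ passes at level $l$, and no vector at distance between $l^3$ and $l^6$ from it does. Work on this event, with $k$ large. Then $k_0\le k$.

A vector at distance $u>2k^3$ from $N(t)$ is excluded by $\mathcal C_l$, where $2l^3<u\le2(l+1)^3$. If $u\le k^5$, it is already excluded by $\mathcal C_k$. A vector at distance at most $2k^3$ belongs to every $\mathcal C_l$ with $l\ge2k$.

So $b(t)$ is unchanged if we use only levels up to $2k$ and search any set lying between the balls of radii $2k^3$ and $k^5$ around $N(t)$. Searching the smaller ball involves only times within $k^4$ of $t$, outside probability $\mathrm{neg}(k)$. This gives (a). For (b), take $k=n^{1/4}$ and search the positions between $n/8$ and $7n/8$. ∎

A *reading* of $G$ is a sequence $\phi(t)$ that vanishes when the leader delivers nothing, and otherwise is a fixed function of the log symbols within a fixed distance of $b(t)$. By Lemma 4, readings are almost local and can be recovered as in (b). Their truncations use no marks of other groups.

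#### 3.4.3 Merging two or three groups

In this subsection, $G_1,\dots,G_q$ are disjoint synchronizable groups, with $q\in\{2,3\}$. They are dependent, and every proper subfamily is independent. We show that their union is synchronizable.

**Lemma 5.** There are centered readings $\phi_j$ of $G_j$ such that
$$\theta:=\sum_{t_2,\dots,t_q}\mathbb E\bigl[\phi_1(0)\phi_2(t_2)\cdots\phi_q(t_q)\bigr]\ne0 .$$

*Proof.* Take a minimal set $I\subseteq\bigcup G_j$ whose parts $I_j=I\cap G_j$ are dependent. Every $I_j$ is nonempty. The sources $\mu_I$ and $\bigotimes_j\mu_{I_j}$ have the same proper marginals and are not shifts of each other. Lemma 2 gives functions $f_i$ with $\kappa_I(\tilde f)\ne0$.

At the leader's delivery times, let $\phi_j(t)$ be $\Phi_{I_j}(b(t))$ minus its mean. By Lemmas 3 and 4, this mean is $m_{I_j}+\mathrm{neg}(K)$. We estimate the terms of $\theta$ as $K\to\infty$, using Lemma 4(a) with $k=\sqrt K$.

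Put $t_1=0$. If the times have spread $s\ge K^2$, one of them is at distance at least $s/2$ from the others, and the term is $\mathrm{neg}(s)$. Such terms sum to $\mathrm{neg}(K)$. Two cases remain.

*Some gap between consecutive times exceeds $5LK$.* Consider the groups after the last such gap, and let $t'$ be their earliest time. Condition on $\zeta$ up to time $t'+18LK$. Outside probability $\mathrm{neg}(K)$, this determines the readings of the earlier groups and all the vectors $b$.

The later groups are independent. By Lemma 3, the product of the $\Phi_{I_j}$ over any subfamily of them has conditional mean $\prod m_{I_j}+\mathrm{neg}(K)$. After centering, the term is $\mathrm{neg}(K)$.

*No gap exceeds $5LK$.* Condition at time $\max t_j+\sqrt K$. By minimality, $c_B=0$ for every $B\subsetneq I$ that meets two groups. After centering, only $c_I$ remains. The term therefore equals
$$r^q\kappa_I(\tilde f)\,\Bigl|\bigcap_j\bigcap_{i\in I_j}(J_i+t_j)\Bigr|+O(K^{2/3}).$$

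There are $O(K^{q-1})$ terms of the last kind. Their main parts have the same sign, and the intersection has length at least $K$ when all $|t_j|\le K/2$. Hence $|\theta|\ge cK^q-O(K^{q-1/3})>0$ for large $K$. ∎

Fix these readings, and write $N_j$ for the position of the leader of $G_j$. Let $x_j(a)$ be the value of $\phi_j$ at that leader's $a$th delivery.

The stretches of $\zeta$ between successive deliveries are i.i.d. Away from the origin, the sequence obtained from a $k$-truncation is therefore stationary in $a$ and $(2k+2)$-dependent. Segments of $x_j$ of polynomial length at distance $k$ from the origin have a centered stationary law, up to $\mathrm{neg}(k)$.

**Lemma 6.** For every $\eta\in(0,1)$ there are arbitrarily large $m$ and sets $\mathcal A$ of $q$-tuples of sequences of length $m$ such that:

- **(B1)** for every integer vector $v$ with $|v|\le\sqrt m$, the segments $(x_j(v_j+m+1),\dots,x_j(v_j+2m))$ form a tuple in $\mathcal A$ with probability at least $1-\eta$;
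- **(B2)** for each $j$ and any fixed values of the other sequences, a stationary segment of $x_j$ completes them to a tuple in $\mathcal A$ with probability at most $\eta$.

*Proof.* It suffices to find a test between the true law and the law with independent groups, with both errors at most $\eta^2/10$, uniformly in $v$. Indeed, remove from its acceptance set every section of stationary probability above $\eta$. Any $q-1$ groups are independent under both laws. By Markov's inequality, the true probability removed is at most $3\eta/10+o(1)$.

The calculations below apply to both laws, with $\theta$ replaced by $0$ for independent groups.

**Step 1: a mean formula.** Fix $R$. Let $S_j$ be the sum of $x_j$ over the positions in $rE_j$, where $E_j\subseteq[\ell/2,R\ell]$ is an interval. Then
$$\mathbb E\prod_jS_j=\theta\,\Bigl|\bigcap_jE_j\Bigr|+O(\ell^{0.8}).\tag6$$

To see this, write $S_j=\sum_tU_j(t)$ with $U_j(t)=\phi_j(t)1[N_j(t)\in rE_j]$. Times outside $[0,2R\ell]$ contribute $\mathrm{neg}(\ell)$.

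If $(t_j)$ has spread above $\ell^{0.1}$, one time is far from the others. After truncation, its factor uses different maps and different marks from the other factors. The remaining factors are independent of each other. Thus $\mathbb E\prod U_j(t_j)-\prod\mathbb EU_j(t_j)=\mathrm{neg}(\ell)$.

For the other time vectors, the indicators are deterministic outside probability $\mathrm{neg}(\ell)$, unless $t_1$ is within $\ell^{0.6}$ of an endpoint. There are $O(\ell^{0.8})$ such exceptions. Since $\mathbb ES_j=\mathrm{neg}(\ell)$, (6) follows.

**Step 2: frames.** Let $S_j(a)$ be the sum of $x_j$ over the positions $v_j+(ar\ell,(a+1)r\ell]$. Define the drift
$$D_j(t)=\frac{N_j(t)-v_j-rt}{r\ell}.$$
Near time $t$, these positions occupy approximately the times $\ell[a-D_j(t),\,a+1-D_j(t)]$.

Cut time into *frames* of length $R\ell$, with $R$ a multiple of $3$, and use only indices $a$ in the middle third of a frame. In each case below we choose a bound $H$ on the drift that keeps all the sums inside their frame.

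For the analysis, if $|D_j|>H$ at the start of a frame, translate the positions so that the drift is clipped to $\pm H$. This changes nothing on the event $\sup|D|\le H$. Also truncate the readings at range $\ell^{0.1}$, and discard terms that use times outside the frame. This changes nothing outside probability $\mathrm{neg}(\ell)$.

Each frame statistic now depends only on its initial drift and on fresh variables $\zeta$.

**Step 3: two groups.** Take $\ell=m^{2/3}$, $R=3$ and $H=m^{-1/20}$. Then $\sup|D|\le H$ with probability tending to $1$. By (6) and (F2), each frame's product $S_1(a)S_2(a)/\ell$ has conditional mean $\theta+o(1)$ and bounded conditional second moment.

The number of frames tends to infinity, so the average of these products tends to $\theta$ in probability. This gives the test.

**Step 4: three groups.** Fix large constants $\gamma$ and $M$, and put $H=\gamma\sqrt M$, $R\ge30H$ and $m=rM\ell^2$. For integers $M<k\le2M$ and $z\in\mathbb Z^2$ with $|z|\le3H$, define
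$$\Psi(k,z)=\ell^{-2}\sum_aS_1(a)\,S_2(a+z_1)\,S_3(a+z_2).$$
The sum runs over the middle thirds of the frames in $[(k-1)\ell^2,k\ell^2]$. Let $\ell\to\infty$. To obtain uniformity in $v$, it suffices to consider subsequences on which $v/\ell$ converges.

Let $o_z(D)$ be the length of the intersection of the unit intervals starting at $-D_1$, $z_1-D_2$ and $z_2-D_3$. For $|D|\le H$ we have $\sum_zo_z(D)=1$. Also, $o_z(D)=0$ unless $z$ is within distance $1$ of $(D_2-D_1,D_3-D_1)$.

By (6), one frame contributes conditional mean $(R/\ell)(\theta o_z(D)/3+o(1))$.

By (F2), the sums and clock increments in a frame, centered and divided by $\sqrt\ell$, are asymptotically jointly Gaussian, with convergence of all moments. The groups are pairwise independent, so their Gaussian limits are jointly independent. Sums over disjoint intervals are also independent in the limit.

Consequently, the contributions of one frame have conditional covariance matrix $(R/\ell)(\sigma^2I+o(1))$, where $\sigma$ depends only on the readings. Their conditional covariances with the increments of $D$ are $o(1/\ell)$, and their fourth moments are $O(\ell^{-2})$.

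We use the martingale central limit theorem [18, Ch. 7]: a martingale array converges to Brownian motion if its accumulated conditional covariances converge to a linear function and its summed fourth moments vanish. On the time scale $\ell^2$, the drift converges to a Brownian motion $D$ with $|D(0)|\le\sqrt{M/r}$. Jointly with it,
$$\Psi(k,z)\ \Rightarrow\ \tfrac\theta3\,s(k,z)+\sigma\,g(k,z),\qquad s(k,z)=\int_{k-1}^ko_z(D(\tau))\,d\tau .$$
Here the $g(k,z)$ are independent standard normal variables, independent of $D$, and $D$ is clipped inside $o_z$.

Following [13], use the statistic
$$Q=\sum_{k<k'}\sum_{z,z'}\Gamma(k,z;k',z')\Psi(k,z)\Psi(k',z'),\qquad\Gamma=\frac{1\bigl[|z-z'|\le\gamma\sqrt{k'-k}\bigr]}{k'-k}.$$
In the limit, $Q$ has three parts.

- The part quadratic in $g$ is centered, with variance $\sigma^4\sum\Gamma^2=O(\gamma^4M^2\log M)$.
- The part linear in $g$ is centered given $D$. Its coefficients are $O(\log M)$ and their absolute values sum to $O(\gamma^2M^2)$. Its variance is therefore $O(\gamma^2M^2\log M)$.
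- The remaining part is a sum of nonnegative terms. The pair $(k,k')$ contributes exactly $\theta^2/(9(k'-k))$ if $D$ oscillates by at most $\gamma\sqrt{k'-k}/2-1$ on $[k-1,k']$. This has probability $1-O(\gamma^{-2})$.

Let $h_M=\sum_{k<k'}(k'-k)^{-1}\sim M\log M$. By Markov's inequality, the last part is at least $\theta^2h_M/18$ with probability $1-O(\gamma^{-2})$. Clipping also occurs with probability only $O(\gamma^{-2})$.

Accept when $Q>\theta^2h_M/36$. Choosing first $\gamma$, then $M$, and then $\ell$ large makes both errors as small as required. ∎

**Lemma 7.** The union $G=\bigcup_jG_j$ is synchronizable. Moreover, if $\nu$ is a source with $\nu_{G_j}=\mu_{G_j}$ for every $j$, the sets $A_n$ can be chosen so that (S2) also holds under $\nu$.

*Proof.* Fix a small $\eta$, and then a large $m$ and a set $\mathcal A$ from Lemma 6. For words of length $n$, put $k=n/(16m)$ and $h=\lfloor\sqrt m\rfloor$.

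A *chain* is a sequence $a^0,\dots,a^k\in(h\mathbb Z)^q$, with coordinates in $[n/4,3n/4-2m]$, such that
$$\sum_u\bigl|a^u-a^{u-1}-(4m,\dots,4m)\bigr|\le C_0kh .$$
There are at most $n^3C_1^k$ chains, where $C_1$ depends only on $C_0$. The *block* at $a^u$ consists of the positions $a_j^u+m+1,\dots,a_j^u+2m$ of each sequence $x_j$.

A tuple of words belongs to $A_n$ if both of the following hold.

1. Each group $G_j$ passes its own test of level $n^{1/4}$ at the start of the words.
2. For the sequences $x_j$ recovered by Lemma 4(b), some chain has at least $k/2$ blocks in $\mathcal A$ whose vectors $a^u$ are pairwise at least $2m$ apart in every coordinate.

We compare the readings with their $(m/10)$-truncations. On any $O(n)$ consecutive times, the expected number of disagreements is $n\cdot\mathrm{neg}(m)$. For large $m$, (F1) shows that there are at most $k/10$ disagreements outside probability $\mathrm{neg}(n)$, under either source. Each disagreement affects at most one block of a separated family.

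*Proof of (S1).* Let $t_u=(n/3+4mu)/r$, and obtain $a^u$ by rounding the leaders' positions at time $t_u$ down to multiples of $h$. The centered increments of these positions, divided by $h$, have exponential moments bounded independently of $m$. Hence $(a^u)$ is a chain outside probability $\mathrm{neg}(n)$, for a constant $C_0$ independent of $m$.

Call $u$ *good* if its truncated block lies in $\mathcal A$ and every leader delivers at least $3m$ symbols during $(t_u,t_{u+1}]$. This event is determined by $\zeta_{\le t_{u+1}}$. By (B1), it has probability at least $1-2\eta$ given $\zeta_{\le t_u}$.

So at least $3k/4$ indices are good outside probability $e^{-ck}$. Their vectors are separated as required. Removing the blocks affected by truncation leaves at least $k/2$.

*Proof of (S2), under either source.* Let the time vector have spread at least $n^2$. If it has spread above $\sqrt n$ within a group, condition 1 holds with probability $\mathrm{neg}(n)$. Otherwise, since $q\le3$, some group $G_j$ is at distance at least $n^2/3$ from all the others.

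Outside probability $\mathrm{neg}(n)$, the sequence $x_j$ is then recovered correctly, and it and its truncation may be taken independent of the other groups' words. Fix those words. Acceptance requires at least $2k/5$ separated blocks to lie in $\mathcal A$ after $x_j$ is truncated.

For a fixed chain and set of blocks, these events are independent. Each has probability at most $2\eta$ by (B2). Their total probability is at most
$$n^3C_1^k\,2^{k+1}(2\eta)^{2k/5},$$
which is exponentially small if $\eta$ was chosen small enough. ∎

#### 3.4.4 Proof of Theorem 2(ii)

Assume that $\Lambda_\mu$ and $\Lambda_\nu$ are not singular. We prove, along the merging procedure for $\mu$, that each current block $G$ is synchronizable and that $\nu_G$ is a shift of $\mu_G$.

For a singleton, use the trivial sets $A_k$. For a merged block, the induction hypothesis and Proposition 1(i) allow us to shift $\nu$ so that $\nu_{G_j}=\mu_{G_j}$ for every $j$, and Lemma 7 then applies. In both cases we have sets $A_k$ satisfying (S1) under $\mu$, and (S2) under both sources.

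Suppose that $\nu_G$ is not a shift of $\mu_G$. Choose a minimal $B$ and functions $f_i$ as in Lemma 2. For large $K$,
$$|m^\mu_B-m^\nu_B|=|\kappa^\mu_B(\tilde f)-\kappa_B^\nu(\tilde f)|\,|W_{\min B}|/r\ge1 .$$

For $u=1,\dots,K^{2L+1}$, search the vectors with leader coordinate $uK^2$ and all coordinates in $[1,K^{2L+4}]$. Let $b^u$ be the first one passing at level $K^{1/4}$, if there is one. Under $\mu$, all the $b^u$ exist outside probability $\mathrm{neg}(K)$.

Under either source, (S2) and a union bound show that, outside probability $\mathrm{neg}(K)$, all passing vectors in the search have time spread below $\sqrt K$. We may thus restrict each search to words delivered within time $2\sqrt K$ of the leader's delivery. The vector $b^u$ is then determined at a stopping time.

By Lemma 3, $\Phi_B(b^u)$ has conditional mean $m_B+\mathrm{neg}(K)$ whenever $b^u$ exists. It has size $O(K^L)$, and outside probability $\mathrm{neg}(K)$ it is determined before the next search. By Azuma's inequality,
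$$K^{-2L-1}\sum_{u:\ b^u\text{ exists}}\bigl(\Phi_B(b^u)-m_B\bigr)\to0$$
in probability, with $m_B$ computed for the true source.

Consider the event that all $b^u$ exist and the average of the $\Phi_B(b^u)$ is within $1/3$ of $m_B^\mu$. Its probability tends to $1$ under $\mu$ and to $0$ under $\nu$. This contradicts non-singularity and completes the induction.

Thus $\nu_G$ is a shift of $\mu_G$ for each $G\in\Pi(\mu)$. The merges forming $G$ are then valid for $\nu$, so $\Pi(\mu)$ refines $\Pi(\nu)$. By symmetry the partitions are equal, and $\nu^*$ is a shift of $\mu^*$. ∎

### 3.5 Complexity analysis

Condition (c) quantifies over unbounded shifts, and the obvious automaton for a shifted source has exponential size. The next two lemmas remove these obstacles.

For a source with $n$ hidden states, word probabilities have the form $\pi M_{a_1}\cdots M_{a_k}\mathbf1$. The row vectors of prefixes, and the column vectors of suffixes, have bases given by at most $n$ words of length less than $n$. Such bases can be computed in polynomial time [20].

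**Lemma 8.** Let $\mu,\nu$ be sources on $G$ with at most $n$ hidden states each. Suppose that $G$ does not split into two independent nonempty parts under $\mu$. If $\nu=\mu^d$, then $d$ has spread at most $L(n^3+2n)$.

*Proof.* Put $g=n^3+2n$. If the bound fails, $G$ splits into nonempty parts $J,J'$ with $d_i-d_j>g$ for all $i\in J$, $j\in J'$.

Let $\mathcal H_t$ be the matrix of probabilities $\mu(u,w)$, where $u$ and $w$ are simultaneous words of length $t$ on $J$ and $J'$. For $t\le g$, these two words lie on opposite sides of one instant of the hidden chain of $\nu$. Hence $\mathcal H_t$ has rank at most $n$.

Let $\mathcal I_t$ consist of the linear combinations $f$ of $J$-words of length $t$ such that $\mu(p\,(f,w)\,p')=0$ for all $J'$-words $w$ of length $t$ and all words $p,p'$ on $G$. Then $\bigoplus_t\mathcal I_t$ is a two-sided ideal of the free algebra.

It suffices to test $n^2$ basis pairs $(p,p')$. For $s=n^3$, each pair gives a submatrix of some $\mathcal H_t$ with $t\le g$. Therefore $\mathcal I_s$ has codimension at most $n^3=s$.

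The words that are not lexicographic leading terms of elements of the ideal form a language closed under taking factors. It has $\operatorname{codim}\mathcal I_t$ words of length $t$. Bergman's lemma [21, Ch. 2] states that a factor-closed language with at most $s$ words of some length $s$ has boundedly many words of each length. Thus $\operatorname{rank}\mathcal H_t\le\operatorname{codim}\mathcal I_t$ is bounded.

However, $J$ and $J'$ are dependent. So two events on finite windows, one on each part, have a nonsingular $2\times2$ matrix of joint probabilities. By mixing, $k$ widely separated translates give a matrix arbitrarily close to its $k$th tensor power. Some $\mathcal H_t$ therefore has rank at least $2^k$, for every $k$. This is a contradiction. ∎

**Lemma 9.** For sources $\mu,\nu$ with rational probabilities and a vector $d$ written in unary, the equality $\nu=\mu^d$ can be decided in polynomial time.

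*Proof.* Let $n$ bound the numbers of hidden states. Compute basis prefixes $p_1,\dots,p_k$ for $\nu$, including the empty word. For each of the at most $n$ letters $a$ occurring in $\nu$, compute coefficients such that
$$\nu(p_j\,a\,w)=\sum_lc_{jal}\,\nu(p_l\,w)\qquad\text{for all words }w.\tag7$$

We have $\mu^d=\nu$ if and only if $\mu^d$ agrees with $\nu$ on the $p_j$ and satisfies (7). Indeed, induction on length then gives agreement on all words over the letters of $\nu$, and these carry all the mass. Each probability $\mu^d(p_j)$ is a product of polynomially many matrices of $\mu$.

To test (7) for $\mu^d$, normalize $\min d=0$ and put $D=\max d$. Let the prefixes end at time $0$ of $\mu^d$. The relation says that
$$f=1[p_ja]-\sum_lc_{jal}1[p_l]$$
is orthogonal to every event on the later reports.

In the time of $\mu$, the function $f$ involves only times up to $D$. Words after time $D$ enter only through their column vectors, which are spanned by those of words of length $n$. So it suffices to test words $w$ of length $D+n$.

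For two independent copies $V,V'$ of $\mu^d$,
$$\sum_{|w|=D+n}\bigl(\mathbb E[f\,1[w]]\bigr)^2=\mathbb E\bigl[f(V)f(V')\,1[V_t=V'_t\text{ for }1\le t\le D+n]\bigr].$$
Expand the two factors $f$. Each resulting term imposes conditions on individual cells, so it is a product of polynomially many $n^2\times n^2$ matrices of the pair chain of $\mu$. We compute the sum exactly and test whether it is zero. ∎

**Theorem 3.** Problem 1 belongs to $\mathsf{PTIME}$, with the number of observers part of the input.

*Proof.* Let $n$ be the number of transitions. Independence of two or three groups is the equality of a source with at most $n$ hidden states and a product source with at most $n^3$. Lemma 9 with $d=0$ tests it. So $O(L^4)$ tests carry out the merging procedure for a mode.

Take two differently labeled modes, with sources $\mu,\nu$. If $\Pi(\mu)\ne\Pi(\nu)$, their cores are not shifts of each other. Otherwise follow the merging procedure for $\mu$. For each current block $G$, maintain a vector $d$ with $\nu_G=\mu_G^d$, and stop if there is none. Singletons are tested directly.

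Such a vector is unique up to an additive constant. Indeed, if $d$ and $d'$ both work, then $\mu_G$ is invariant under every multiple of $d-d'$. Lemmas 1 and 8 force $d-d'$ to be constant.

When at most three blocks are merged, only two relative constants therefore remain to be chosen. By Lemma 8 there are $O(L^2n^6)$ candidates, and Lemma 9 tests each. This decides condition (c) of Theorem 1 in polynomial time. ∎

## 4 Conclusion

For sampled observers and aperiodic modes, the core up to shifts is exactly what unsynchronized logs reveal almost surely on every channel. This holds for any number of observers and yields a polynomial-time test for mode inference and fault diagnosis. Example 2 shows a consequence for sensor design: a shared signal unrelated to a fault can make the fault diagnosable by aligning two logs.

We have not characterized inferability on one fixed channel when a mode differs from its core. We have also not treated periodic modes, or observers that send nothing on unobserved events. In the last case the local clocks depend on the run, whereas our proofs use their independence from it.
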